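# Sharp minimax rates for sparse multivariate functional principal components analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the first principal component of a $D$-variate random function from $n$ copies recorded with noise at $p$ common time points. The process is $\alpha$-Hölder in mean square, and the component involves at most $s$ of the $D$ channels. For $\alpha<1$, Belhakem (2022) proved a lower bound $s/n+sp^{-2\alpha}$ and, when $D\lesssim p^\alpha$ and $s^2\log(pD)\lesssim n$, an upper bound $(s/n+s^2p^{-2\alpha})\log p$. We show that the minimax risk has order
$$\min\{1,\ s\log(eD/s)/n+sp^{-2\alpha}\}$$
for every $\alpha>0$ and all $2\le s\le D$. We also determine its dependence on the signal strength and the eigengap. The rate is attained in polynomial time, without a starting point, when $s^2\log D\lesssim n$. Finally, we show that $D\asymp p^{2\alpha}$ is the threshold for adapting to sparsity and smoothness together. Below it adaptation is free, and above it no estimator is even adaptively consistent.

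## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent copies of a centered continuous process $Z:[0,1]\to\mathbb R^D$, whose coordinates we call channels. On the grid $t_h=h/(p-1)$ we observe
$$Y_{i,d}(t_h)=Z_{i,d}(t_h)+\varepsilon_{i,d,h},\qquad 1\le i\le n,\quad 1\le d\le D,\quad 0\le h\le p-1. \tag{1}$$
The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the curves. The target is the leading eigenfunction $f$ of the covariance operator of $Z$. The dimension $D$ may be much larger than $n$ and $p$, but $f$ vanishes on all but $s$ channels.

### 1.1 Motivation and earlier work

Multivariate functional PCA for fixed $D$ was developed by Chiou, Chen and Yang (2014) and Happ and Greven (2018). For one channel on a common grid, the minimax rate is $n^{-1}+p^{-2\alpha}$. This is due to Belhakem, Picard, Rivoirard and Roche (2021) for rough processes and to Bourarach, Picard, Rivoirard and Roche (2026) for covariance kernels of any smoothness. In the latter paper the eigengap multiplies both terms of the upper bound, but only the sampling term of the lower bound. Belhakem (2026) treats pooled multichannel data with $D$ fixed. Hu and Yao (2020) let $D$ grow, but assume that the channel variances are sparse, which we do not.

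For random vectors, the sparse rate $s\log(eD/s)/n$ is classical (Vu and Lei, 2012; Birnbaum et al., 2013; Cai, Ma and Wu, 2013). No discretization error arises in that problem.

The closest work is Belhakem (2022), which studies model (1) for Gaussian processes and $\alpha<1$. Its estimator is a Lasso restricted to a small ball around the true component. The gap between its bounds $sp^{-2\alpha}$ and $s^2p^{-2\alpha}$ is left open. We close this gap and remove the restrictions. When the variances, the Hölder constant and the spectral bounds are fixed, the comparison is as follows.

| | Belhakem (2022) | This article |
|---|---|---|
| Lower bound | $s/n+sp^{-2\alpha}$ | $s\log(eD/s)/n+sp^{-2\alpha}$ |
| Upper bound | $(s/n+s^2p^{-2\alpha})\log p$ | $s\log(eD/s)/n+sp^{-2\alpha}$ |
| Dimension | $D\lesssim p^\alpha$ | unrestricted |
| Sparsity | $s^2\log(pD)\lesssim n$ | unrestricted; $s^2\log D\lesssim n$ for polynomial time |
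| Localization near the truth | required | not required |
| Process | Gaussian, $\alpha<1$ | sub-Gaussian, any $\alpha>0$ |

Our theorems also let the scale parameters vary. They show that a small eigengap amplifies the grid error exactly as much as the sampling error. They also show that a condition linking $D$ to $p$ is needed only when both the sparsity and the smoothness are unknown, and they identify that condition.

The factor $s$ is saved by controlling the reconstruction error of the curves, rather than the error in each entry of the covariance kernel. The same Cauchy–Schwarz principle appears in work on PCA under adversarial perturbations (Awasthi, Chen and Vijayaraghavan, 2020; d'Orsi et al., 2020). Other borrowed tools are credited where they are used.

### 1.2 Organization of the article

Sections 2 and 3 fix the notation and the class of processes. Section 4 states the lower bound, Section 5 defines the estimators, and Section 6 states the upper bounds and the adaptation threshold. Section 7 contains the proofs.

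## 2 Definitions

Let $\mathbb H=L^2([0,1])^D$, with inner product $\langle u,v\rangle=\sum_d\int_0^1u_dv_d$ and norm $\|\cdot\|$. Put $(u\otimes v)x=\langle u,x\rangle v$. The covariance operator $\Gamma=\mathbb E[Z\otimes Z]$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and unit leading eigenfunction $f$. Since $f$ is defined up to sign, the loss is the square of
$$\operatorname{dist}(u,v)=\min\{\|u-v\|,\|u+v\|\}.$$
If two unit vectors span lines at angle $\theta\in[0,\pi/2]$, then $\operatorname{dist}^2\le2\sin^2\theta$.

**Notation.** For $v\in\mathbb H$, $\|v\|_0$ is the number of nonzero channels and $v_S$ is the restriction of $v$ to a set $S$ of channels. We write
$$\|v\|_{2,1}=\sum_d\|v_d\|,\qquad \|v\|_{(s)}=\max_{|S|=s}\|v_S\|.$$
The unit vector $u_S$ equals the constant $|S|^{-1/2}$ on the channels of $S$ and zero elsewhere. For a self-adjoint operator $T$,
$$\|T\|_{[k]}=\sup\{|\langle v,Tv\rangle|:\|v\|\le1,\ \|v\|_0\le k\}$$
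is the largest operator norm of a compression of $T$ to at most $k$ channels. Finally, $\ell_k=\log(eD/\min\{k,D\})$. The sequence $\ell_k$ is nonincreasing and $k\ell_k$ is increasing.

## 3 The smoothness class for $Z$

Fix an integer $r\ge1$ and a number $\kappa\ge2$. Throughout, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $(r,\kappa)$, unless stated otherwise.

**Definition 1.** Let $0<\alpha\le r$, $m=\lceil\alpha\rceil-1$ and $L,V,\mu,\delta>0$. The class $\mathcal P(s,\alpha,L)$ consists of the laws of $Z$ with the following properties.

* **(H1)** Each $Z_d$ is $m$ times differentiable in mean square, and $\mathbb E(Z_d^{(m)}(t)-Z_d^{(m)}(u))^2\le L|t-u|^{2(\alpha-m)}$ for all $t,u$.
* **(H2)** $\mathbb EZ_d(t)^2\le V$ for all $d,t$. Every finite linear combination $\zeta$ of the variables $Z_d(t)$ satisfies $\|\zeta\|_{\psi_2}\le\kappa(\mathbb E\zeta^2)^{1/2}$.
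* **(H3)** $\mu_1\le\mu$, $\mu_1-\mu_2\ge\delta$ and $\|f\|_0\le s$.

Gaussian processes satisfy the $\psi_2$ condition. We always assume
$$2\le s\le D,\qquad p\ge2r+1,\qquad \delta\le\mu/4,\qquad V/\kappa\le\mu\le\lfloor s/2\rfloor V. \tag{2}$$

**Remark 1.** Since $\mu_1\le sV$ always holds, (2) covers signal strengths from the variance of one channel up to a third of the largest possible value. The upper bound of Belhakem (2022) concerns Gaussian laws satisfying (H1) with $\alpha<1$, $\mu_1\le\bar\mu$, variances at most $L_K$, and $\sqrt{\mu_1}-\sqrt{\mu_2}\ge\rho_0$. These laws belong to our class, and (2) holds, with $r=1$, $\delta=\rho_0^2$ and $V=\mu=\max\{\bar\mu,L_K,4\rho_0^2\}$. Upper bounds for $s=1$ follow from those for $s=2$.

## 4 Lower bound

The minimax risk is
$$\mathcal R=\inf_{\hat f}\sup_{\mathcal P(s,\alpha,L)}\mathbb E\operatorname{dist}^2(\hat f,f),$$
where $\hat f$ ranges over all measurable functions of the data. Put $\nu=\sigma^2/p$, $w=\nu(1+\nu/\mu)$ and
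$$A=\frac{V\ell_s}{n}+\frac{L}{p^{2\alpha}},\qquad B=\frac{w\ell_s}{n}+L^{\frac1{2\alpha+1}}\Big(\frac wn\Big)^{\frac{2\alpha}{2\alpha+1}}.$$
The quantity $A$ accounts for sampling and discretization, and $B$ for the measurement noise.

**Theorem 1.** For all $n\ge1$ and $\sigma\ge0$,
$$\mathcal R\ge c\min\Big\{1,\ \frac{\mu s}{\delta^2}A+\frac s\mu B\Big\}.$$

The proof uses only Gaussian laws. They satisfy (H1) even with a maximum over $d$ inside the expectation.

**Remark 2.** The $s/n$ bound of Belhakem (2022) uses laws with $\mu_1=1/(sp)$, whose eigengap tends to zero as $sp$ grows. Theorem 1 holds on the same class as our upper bounds.

## 5 Definition of the estimators

Let $1\le M\le M_{\max}:=\lfloor(p-1)/(2r)\rfloor$. Divide $[0,1)$ into $M$ equal bins, and each bin into $2r$ equal half-open cells. Every cell contains at least $q=\lfloor(p-1)/(2rM)\rfloor\ge1$ grid points.

Let $y\in\mathbb R^p$ and fix a bin. For each $a\le q$, take the $a$-th grid point of each of the $r$ odd-numbered cells, and interpolate $y$ at these points by a polynomial of degree less than $r$. On this bin, $R_1y$ is the average of the $q$ polynomials. The even-numbered cells define $R_2y$ in the same way. For $r=1$, these are two histograms built from half-bins.

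Applying $R_1$ and $R_2$ to each channel, set
$$\hat\Gamma=\frac1{2n}\sum_{i=1}^n\big(R_1Y_i\otimes R_2Y_i+R_2Y_i\otimes R_1Y_i\big).$$
The two reconstructions use disjoint measurements, so the noise does not bias $\hat\Gamma$. This is a version of the usual deletion of diagonal products (see Yao, Müller and Wang, 2005).

Let $\mathbb H_M$ be the $rMD$-dimensional space of functions whose channels are polynomials of degree less than $r$ on each bin. Let $\Pi$ be the orthogonal projection onto it. Then $\Pi$ acts channel by channel, and $\hat\Gamma=\Pi\hat\Gamma\Pi$.

**Optimization problems.** We use three estimators, with ties broken measurably.

*Constrained estimator.* As in Vu and Lei (2012), but with sparsity counted in channels, let
$$\hat f\in\operatorname{argmax}\{\langle v,\hat\Gamma v\rangle:v\in\mathbb H,\ \|v\|=1,\ \|v\|_0\le s\}.$$

*Polynomial-time estimator.* Let $\mathcal X_k$ be the set of positive semidefinite finite-rank operators $X$ on $\mathbb H$ with
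$$\operatorname{tr}X\le1,\qquad\sum_{d,d'}\|X_{dd'}\|_{\rm nuc}\le k.$$
Here $X_{dd'}$ are the channel blocks and $\|\cdot\|_{\rm nuc}$ is the nuclear norm. This set contains $v\otimes v$ whenever $\|v\|\le1$ and $\|v\|_0\le k$.

1. Let $\hat X$ maximize $\operatorname{tr}(\hat\Gamma X)$ over $X\in\mathcal X_s$ with $X=\Pi X\Pi$. Let $v_0\in\mathbb H_M$ be a unit leading eigenvector of $\hat X$.
2. Let $(\hat\lambda,\hat v)$ minimize
$$\|\hat\Gamma v-\lambda v\|_{(s)}+\frac{\delta}{500\sqrt s}\|v\|_{2,1}$$
over $\lambda\in\{j\mu/n:0\le j\le n\}$ and $v\in\mathbb H_M$ with $\langle v_0,v\rangle=1$, $\|v\|\le2$ and $\|v\|_{2,1}\le2\sqrt s$. Return $\tilde f=\hat v/\|\hat v\|$. If no $v$ is feasible, return $v_0$.

Step 1 is a block version of the semidefinite relaxation of d'Aspremont et al. (2007). Step 2 consists of $n+1$ convex programs, in which $\|\cdot\|_{(s)}$ is evaluated by sorting. It is in the spirit of the Dantzig selector (Candès and Tao, 2007). The plan of refining a relaxation follows Wang, Lu and Liu (2014). Our refinement is chosen to preserve the exact dependence on $\delta$.

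*Penalized estimator.* For $\gamma\ge0$ put $x_k=k(V\ell_k/n+\gamma)$, and let
$$\check f_\gamma\in\operatorname*{argmax}_{\|v\|=1}\Big\{\langle v,\hat\Gamma v\rangle-C_1\frac\mu\delta\,x_{\|v\|_0}\Big\}.$$

## 6 Upper bounds for piecewise polynomials

Set
$$\Psi_M=\frac{\mu s}{\delta^2}\Big(\frac{(V+w)\ell_s+wM}{n}+\frac L{M^{2\alpha}}\Big).$$

**Theorem 2.** For all $n\ge1$, $\sigma\ge0$ and $M\le M_{\max}$,
$$\sup_{\mathcal P(s,\alpha,L)}\mathbb E\operatorname{dist}^2(\hat f,f)\le C\min\{1,\Psi_M\}.$$

**Corollary 1 (minimax rates).**

(a) If $\sigma^2\le\kappa V$, then for every eigengap $\delta$ allowed by (2),
$$\boxed{\ \mathcal R\asymp\min\Big\{1,\ \frac{\mu s}{\delta^2}\Big(\frac{V\log(eD/s)}n+\frac L{p^{2\alpha}}\Big)\Big\}.\ }$$
This rate is attained by $\hat f$ with $M=M_{\max}$, which uses none of $\alpha,L,V,\mu,\delta,\sigma$.

(b) If $\delta\ge\mu/(4\kappa)$, then for every noise level $\sigma$,
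$$\mathcal R\asymp\min\{1,\ s(A+B)/\mu\}.$$

**Remark 3.** Fix $\alpha,L,V,\mu,\delta$.

* For bounded $\sigma$, uniformly consistent estimation is possible if and only if $s\ell_s/n\to0$ and $sp^{-2\alpha}\to0$.
* The grid term is dominated by the sampling term once $p^{2\alpha}\gtrsim n/\ell_s$. Belhakem (2022) requires $p^{2\alpha}\ge sn$.
* For $\sigma^2\le p$, the noise adds the term $s(\sigma^2/np)^{2\alpha/(2\alpha+1)}$ to the rate.

If instead the component is strong, with $\mu\asymp\delta\asymp sV$, the rate in (a) becomes $\min\{1,\ell_s/n+(L/V)p^{-2\alpha}\}$ and the factor $s$ disappears.

**Remark 4.** When $\sigma^2\gg V$ and $\delta\ll\mu$ hold together, our bounds on the noise term $B$ differ by a factor $(\mu/\delta)^2$. We do not determine the rate in that regime unless $B\lesssim A$.

**Theorem 3 (polynomial time).** There is a constant $C_0$ such that the bound of Theorem 2 also holds for $\tilde f$ whenever
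$$n\ge C_0\frac{s^2(V+\nu)}{\delta^2}\big\{(V+\nu)\log(eD)+\nu M\big\}. \tag{3}$$
For $\sigma^2\le\kappa V$, it suffices that $n\ge Cs^2V^2\log(eD)/\delta^2$.

Thus $\tilde f$ is minimax optimal under the sparsity condition of Belhakem (2022), with no condition linking $D$ to $p$. For vector data, a sample size of roughly $s^2$ is necessary for polynomial-time estimation in suitable regimes, under the planted clique hypothesis (Wang, Berthet and Samworth, 2016).

The estimator in Corollary 1(a) needs the sparsity but not the smoothness. The last theorem treats unknown sparsity. Define
$$D_*=\frac{\delta^2p^{2\alpha}}{\mu L}.$$

**Theorem 4 (threshold for adaptation).** Let $\sigma^2\le\kappa V$ and $M=M_{\max}$. There are constants $C_1,c_1,C_2$ for which the following hold.

(a) With $\gamma=Lp^{-2\alpha}$, the estimator $\check f_\gamma$ attains the rate of Corollary 1(a) for all $s$ and $D$. It does not use $s$.

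(b) The estimator $\check f_0$ attains that rate on every class $\mathcal P(s,\alpha,L)$ for which $D\le c_1D_*$. It uses none of $s,\alpha,L$.

(c) Let $s'=\max\{s,\lceil C_2D_*\rceil\}$ and $D\ge2s'$. For every $\alpha'\in(0,r]$, $L'>0$ and $n\ge1$, every estimator $\bar f$ satisfies
$$\sup_{\mathcal P(s,\alpha,L)\,\cup\,\mathcal P(s',\alpha',L')}\mathbb E\operatorname{dist}^2(\bar f,f)\ge\frac12 .$$

**Remark 5.** By Theorem 1, the risk can be small only if $s\ll D_*$. The condition in (c) then reads $D\gtrsim D_*$, so (b) and (c) locate the threshold up to constants. For example, fix $s,V,\mu,\delta$, $L=L'$ and $\alpha<\alpha'$. Let $p\to\infty$ with $D\ge2s'\asymp p^{2\alpha}$ and $n\gg p^{2\alpha}\log D$. The minimax risk of each class in (c) tends to zero, but no estimator is uniformly consistent on both.

## 7 Proofs

### 7.1 Proof of Theorem 1

The theorem follows from two propositions, since a sum of four terms is at most four times the largest.

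**Proposition 1.** We have $\mathcal R\ge c\min\{1,\phi\}$ for each of
$$\text{(i) }\phi=\frac{\mu sV\ell_s}{n\delta^2},\qquad\text{(ii) }\phi=\frac{sw\ell_s}{n\mu},\qquad\text{(iii) }\phi=\frac s\mu L^{\frac1{2\alpha+1}}\Big(\frac wn\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Proposition 2.** We have $\mathcal R\ge c\min\{1,\mu sLp^{-2\alpha}/\delta^2\}$.

Let $s_0=\lfloor s/2\rfloor$, so that $\mu/s_0\le V$ and $s_0\ge s/3$. Fix disjoint sets $S_1,S_2$ of $s_0$ channels each.

If a smooth function $g$ satisfies $\|g^{(j)}\|_\infty\le CJ^j$ for $0\le j\le r$, then
$$|g^{(m)}(t)-g^{(m)}(u)|\le CJ^m\min\{2,J|t-u|\}\le 2CJ^\alpha|t-u|^{\alpha-m}. \tag{4}$$

#### 7.1.1 Proof of Proposition 1

We follow the local packing scheme of Vu and Lei (2012), using three facts.

*Packing* (Massart, 2007, Lemmas 4.7 and 4.10). For $1\le k\le N$ there is a set $\Omega\subset\{-1,0,1\}^N$ of vectors with exactly $k$ nonzero entries, whose pairwise squared distances are at least $k/2$, and with $\log|\Omega|\ge ck\log(eN/k)$. For $N\ge4k$ this is the sparse Varshamov–Gilbert bound. Otherwise, apply the ordinary bound to the signs of the first $k$ entries.

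*Birgé's form of Fano's inequality* (Massart, 2007, Corollary 2.18). Suppose $|\Omega|\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log|\Omega|$. Then every test among them errs with probability at least $1/7$ under one of them.

*Gaussian divergence.* If $a>0$ and $\|g\|^2=\|g'\|^2=b$, direct computation gives
$$\mathrm{KL}\big(\mathcal N(0,aI+gg^T),\mathcal N(0,aI+g'g'^T)\big)=\frac{b^2-\langle g,g'\rangle^2}{2a(a+b)}\le\frac{b\,\|g-g'\|^2}{2a(a+b)}. \tag{5}$$

Given orthonormal $\psi_0,\dots,\psi_N\in\mathbb H$ and $0<\tau^2\le1/2$, put
$$f_\omega=\sqrt{1-\tau^2}\,\psi_0+\frac\tau{\sqrt k}\sum_{j=1}^N\omega_j\psi_j,\qquad\omega\in\Omega.$$
These unit vectors have nonnegative inner products. Hence, for $\omega\neq\omega'$,
$$\operatorname{dist}^2(f_\omega,f_{\omega'})=\|f_\omega-f_{\omega'}\|^2\in[\tau^2/2,4\tau^2].$$
Suppose that each $f_\omega$ is the leading eigenfunction of a law in the class, and that the divergences between the full samples are at most $K\tau^2$. The minimum-distance test then gives
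$$\mathcal R\ge c\tau^2\quad\text{provided that}\quad K\tau^2\le ck\log(eN/k). \tag{6}$$

**(i)** Let $m_0=\lceil\mu/V\rceil\le s_0$, $k=\lfloor s/m_0\rfloor-1\ge1$ and $N=\lfloor D/m_0\rfloor-1$. Take $\psi_j=u_{T_j}$ for disjoint sets $T_0,\dots,T_N$ of $m_0$ channels. Let $P$ be the projection onto the span of the $\psi_j$, and let $Z$ be Gaussian with covariance
$$(\mu-\delta)P+\delta f_\omega\otimes f_\omega.$$
This process is constant in time, its channel variances are at most $\mu/m_0\le V$, and it satisfies (H3).

The data are a randomization of the coordinates of the $Z_i$ in the basis $(\psi_j)$. So (5), with $a=\mu-\delta$ and $b=\delta$, allows $K=3n\delta^2/\mu^2$. Moreover $k\ge s/(3m_0)$, $N/k\ge\max\{1,D/(2s)\}$ and $m_0\le(1+\kappa)\mu/V$. Thus $k\log(eN/k)\ge csV\ell_s/\mu$, and (6) proves (i).

For (ii) and (iii), we may assume $\sigma>0$. Take $\psi_0=u_{S_1}$ and $Z=\sqrt\mu\,\xi f_\omega$ with $\xi\sim\mathcal N(0,1)$. The eigengap is $\mu$. One observation has law $\mathcal N(0,\sigma^2I+g_\omega g_\omega^T)$, where $g_\omega=\sqrt\mu\,(f_{\omega,d}(t_h))_{d,h}$. In both constructions below,
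$$\|g_\omega\|^2\text{ does not depend on }\omega,\qquad\|g_\omega\|^2\le Cp\mu,\qquad\|g_\omega-g_{\omega'}\|^2\le Cp\mu\tau^2. \tag{7}$$
By (5), we may therefore take $K=Cn\mu^2/(\nu(\nu+\mu))=Cn\mu/w$.

**(ii)** Take $k=s_0$, $N=D-s_0$, and let $\psi_1,\dots,\psi_N$ be the vectors $u_{\{d\}}$ with $d\notin S_1$. The process is constant in time, uses $2s_0\le s$ channels, and has variances at most $\mu/s_0$. Property (7) is immediate. Since $N/k\ge D/s$, (6) proves (ii).

**(iii)** If $nL<w$, then (iii) follows from (ii). Otherwise let $J=\lceil(nL/w)^{1/(2\alpha+1)}\rceil$. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. Take $k=N=s_0J$, and let the $\psi_j$, $j\geq1$, be the functions $\sqrt J\varphi(Jt-a)$, $0\le a<J$, placed in each channel of $S_2$.

On such a channel, $f_\omega$ equals $\tau s_0^{-1/2}\sum_a\pm\varphi(Jt-a)$. The bumps have disjoint supports, so the absolute value of this function does not depend on $\omega$ and is at most $C\tau s_0^{-1/2}$. This gives (7), and it gives (H2) when $\tau^2\le c$. By (4), (H1) holds when $\tau^2\le csLJ^{-2\alpha}/\mu$. The condition in (6) holds when $\tau^2\le cswJ/(n\mu)$. Both $LJ^{-2\alpha}$ and $wJ/n$ are at least $cL^{1/(2\alpha+1)}(w/n)^{2\alpha/(2\alpha+1)}$, which proves (iii). ∎

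#### 7.1.2 Proof of Proposition 2

Hiding a perturbation between grid points is standard (Cai and Yuan, 2011). Here the hidden perturbation couples two nearly tied components, which produces the factor $\delta^{-2}$.

Let $\chi(t)=\sin^2(\pi(p-1)t)$. This function vanishes on the grid and satisfies $\int\chi=1/2$, $\int\chi^2=3/8$ and (4) with $J=p$. For a small constant $c\le1$, put
$$\tau=c\min\{\sqrt{sL}\,p^{-\alpha},\ \delta/\sqrt\mu\},\qquad a=\frac\mu2+\delta-\frac{3\tau^2}8\in\Big[\frac\mu2,\mu\Big].$$
With independent standard Gaussians $\xi_1,\xi_2$, define
$$Z^\pm=\xi_1g_1^\pm+\xi_2g_2,\qquad g_1^\pm=\sqrt a\,u_{S_1}\pm\tau\chi u_{S_2},\qquad g_2=\sqrt{\mu/2}\,u_{S_2}.$$
The channel variances are at most $\mu/s_0$. Condition (H1) holds because $C\tau^2p^{2\alpha}/s_0\le L$.

The nonzero eigenvalues of the covariance are those of the Gram matrix of $(g_1^\pm,g_2)$, namely
$$\begin{pmatrix}\mu/2+\delta&\pm x\\ \pm x&\mu/2\end{pmatrix},\qquad x=\tau\sqrt{\mu/8}\le\delta/2.$$
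They differ by $\sqrt{\delta^2+4x^2}\ge\delta$, and the larger is at most $\mu/2+\delta+x\le\mu$. Both laws are therefore in the class.

The leading eigenvector of the Gram matrix is $(\cos\vartheta,\pm\sin\vartheta)$, where $\tan2\vartheta=2x/\delta$ and $0<\vartheta\le\pi/8$. In particular, $\sin\vartheta\ge x/(\sqrt2\delta)$. The leading eigenfunctions are
$$f^\pm=\mu_1^{-1/2}\Big(\sqrt a\cos\vartheta\;u_{S_1}\pm\big(\tau\chi\cos\vartheta+\sqrt{\mu/2}\,\sin\vartheta\big)u_{S_2}\Big).$$
Since $\chi\ge0$, we get $\|f^+-f^-\|\ge\sqrt2\sin\vartheta\ge x/\delta$. Also $\|f^++f^-\|\ge\sqrt2\cos\vartheta\ge1$.

The processes $Z^+$ and $Z^-$ agree on the grid, so the data have the same law under both. The triangle inequality gives
$$\mathcal R\ge\tfrac14\operatorname{dist}^2(f^+,f^-)\ge\frac{\mu\tau^2}{32\delta^2}.\qquad∎$$

### 7.2 Proof of Theorem 2 and Corollary 1

Write
$$\Delta=\hat\Gamma-\Gamma=\Xi+W,\qquad\Xi=\mathbb E\hat\Gamma-\Gamma,\qquad W=\hat\Gamma-\mathbb E\hat\Gamma.$$
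The next three lemmas are proved in Sections 7.5 and 7.6. When $R_j$ is applied to a function, it acts on the grid values of that function.

**Lemma 1.** There is a constant $C_*$ such that, with $\beta^2=C_*LM^{-2\alpha}$, for $j=1,2$ and all $d$,
$$\|R_jy\|^2\le\frac Cp\sum_hy_h^2,\qquad\mathbb E\|R_jZ_d\|^2\le CV,\qquad\mathbb E\|R_jZ_d-Z_d\|^2\le\beta^2.$$

**Lemma 2.** (i) For $X\in\mathcal X_k$, we have $|\operatorname{tr}(\Xi X)|\le2\beta\sqrt{\mu k}+k\beta^2$. In particular, $\|\Xi\|_{[k]}$ obeys this bound.

(ii) $\|\Xi f\|\le(2\sqrt\mu+\beta\sqrt D)\,\beta\sqrt s$.

**Lemma 3.** For $k\ge1$ and $t\ge0$, let
$$a_k=\min\{\mu+k\beta^2,kV\}+\nu,\qquad b_k=k\{\nu M+(V+\nu)\ell_k\},\qquad z=\frac{b_k+a_kt}n.$$
With probability at least $1-4e^{-t}$, we have $\|W\|_{[k]}\le C(\sqrt{a_kz}+z)$.

We also use the standard curvature argument (Vu and Lei, 2012). By (H3),
$$\Gamma\preceq(\mu_1-\delta)I+\delta f\otimes f. \tag{8}$$
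Let $v$ be a unit vector at angle $\theta$ to $f$, with $\|v\|_0\le k$, and let $T$ be self-adjoint. Then
$$\langle f,\Gamma f\rangle-\langle v,\Gamma v\rangle\ge\delta\sin^2\theta,\qquad|\langle v,Tv\rangle-\langle f,Tf\rangle|\le2\|T\|_{[k+s]}\sin\theta. \tag{9}$$
The first inequality follows from (8). For the second, the difference equals $\langle v-f,T(v+f)\rangle$, and $\|v-f\|\,\|v+f\|=2\sin\theta$.

**End of the proof of Theorem 2.** The loss is at most $2$, so we may assume $\Psi_M\le1$. Since $\langle\hat f,\hat\Gamma\hat f\rangle\ge\langle f,\hat\Gamma f\rangle$, (9) gives
$$\operatorname{dist}^2(\hat f,f)\le8\|\Delta\|_{[2s]}^2/\delta^2.$$
It remains to prove that
$$\mathbb E\|\Delta\|_{[2s]}^2\le C\delta^2\Psi_M. \tag{10}$$
We have $s\beta^2\le C\delta^2\Psi_M/\mu\le C\mu$. Lemma 2 therefore gives $\|\Xi\|_{[2s]}^2\le C\mu s\beta^2\le C\delta^2\Psi_M$.

Since $a_k\le b_k$, integrating the tail bound of Lemma 3 gives
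$$\mathbb E\|W\|_{[2s]}^2\le C\big(a_{2s}b_{2s}/n+b_{2s}^2/n^2\big).$$
Here $a_{2s}\le C(\mu+\nu)$. Also $(\mu+\nu)\nu=\mu w$ and $(\mu+\nu)V\le\mu V+\kappa\mu w$, so
$$(\mu+\nu)b_{2s}/n\le C\delta^2\Psi_M.$$
This bounds the first term. It also gives $b_{2s}^2/n^2\le C\delta^4\Psi_M^2/\mu^2\le C\delta^2\Psi_M$, and (10) follows. ∎

**Proof of Corollary 1.** Note that $M_{\max}\asymp p$. If $\sigma^2\le\kappa V$, then $w\le CV/p$, so $\Psi_{M_{\max}}\le C\mu sA/\delta^2$. Together with Theorem 1, this proves (a).

For general $\sigma$, take $M=\min\{M_{\max},\lceil(nL/w)^{1/(2\alpha+1)}\rceil\}$, with $M=M_{\max}$ if $w=0$. Then $\Psi_M\le C\mu s(A+B)/\delta^2$. This matches Theorem 1 when $\delta\asymp\mu$, proving (b). ∎

### 7.3 Proof of Theorem 3

We may assume that $\Psi_M$ is smaller than a suitable constant.

**Step 1: the relaxation.** Let $\zeta=\sup_{X\in\mathcal X_s}|\operatorname{tr}(\Delta X)|$. By Lemma 2 and the duality between nuclear and operator norms,
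$$\zeta\le2\beta\sqrt{\mu s}+s\beta^2+s\|W\|_{[2]}\le\delta/256+s\|W\|_{[2]}.$$
Put $\bar V=V+\nu$ and $t=2n\delta^2/(C_0s^2\bar V^2)$. Condition (3) gives $t\ge2\log(eD)$ and $b_2\le\bar Vt$. Also $a_2\le2\bar V$. In Lemma 3 with $k=2$, we thus have $z\le6\delta^2/(C_0s^2\bar V)$.

Since $\delta\le s\bar V$, a large enough $C_0$ ensures $s\|W\|_{[2]}\le\delta/256$, except on an event of probability at most
$$4e^{-t}=4e^{-t/2}e^{-t/2}\le\frac8{Dt}\le\frac{Cs\bar V^2}{n\delta^2}\le C\Psi_M. \tag{11}$$
The last step uses $\bar V^2\le2\kappa\mu V+2\mu w$. We work off this event from now on, so that $\zeta\le\delta/128$.

The operator $\Pi f\otimes\Pi f$ is feasible and has objective value $\langle f,\hat\Gamma f\rangle$. Hence $\operatorname{tr}(\Gamma\hat X)\ge\mu_1-2\zeta$, and (8) gives $\langle f,\hat Xf\rangle\ge63/64$. As $\operatorname{tr}\hat X\le1$, the second eigenvalue of $\hat X$ is at most $1/64$. It follows that $\langle v_0,f\rangle^2\ge31/32$. After choosing the sign of $f$, we have $\|v_0-f\|\le1/4$.

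**Step 2: the refinement.** Define $|x|=\|x\|+\|x\|_{2,1}/\sqrt s$. Order the channels of $x$ by decreasing norm and group them $s$ at a time. Each group after the first has norm at most $s^{-1/2}$ times the $\|\cdot\|_{2,1}$ norm of the preceding group. So $x$ is a sum of $s$-sparse vectors whose norms add up to at most $|x|$. Consequently,
$$|\langle x,y\rangle|\le|x|\,\|y\|_{(s)},\qquad\|\Delta x\|_{(s)}\le\|\Delta\|_{[2s]}\,|x|. \tag{12}$$

Put $\eta=\|\Delta\|_{[2s]}+\mu/n$, $\delta_0=\delta/500$ and $v^*=f/\langle v_0,f\rangle$. Then $1\le\|v^*\|\le2$, and $\Pi v^*$ is feasible. For the admissible value $\lambda^*$ nearest to $\mu_1$,
$$\|(\hat\Gamma-\lambda^*)\Pi v^*\|_{(s)}=\|\Pi(\Delta v^*+(\mu_1-\lambda^*)v^*)\|_{(s)}\le2\eta.$$
Let $g=\hat v-v^*$ and $\rho=\|(\hat\Gamma-\hat\lambda)\hat v\|_{(s)}$. Since $v^*$ is $s$-sparse,
$$\|\Pi v^*\|_{2,1}-\|\hat v\|_{2,1}\le\|v^*\|_{2,1}-\|\hat v\|_{2,1}\le2\sqrt s\|g\|-\|g\|_{2,1}.$$
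The optimality of $(\hat\lambda,\hat v)$ therefore yields
$$\rho+\delta_0|g|\le2\eta+3\delta_0\|g\|. \tag{13}$$

Set $y=(\hat\lambda-\Gamma)\hat v$. Since $|\hat v|\le4$, (12) gives $\|y\|_{(s)}\le Q:=\rho+4\eta$. We have
$$\langle f,y\rangle=(\hat\lambda-\mu_1)\langle f,\hat v\rangle,\qquad\langle f,\hat v\rangle\ge1-\|f-v_0\|\,\|\hat v\|\ge\tfrac12,\qquad|f|\le2.$$
Hence $|\hat\lambda-\mu_1|\le4Q$.

Next, $g\perp v_0$, so $|\langle g,f\rangle|\le\|g\|/4$. Also $(\mu_1-\Gamma)g=y+(\mu_1-\hat\lambda)\hat v$. By (8) and (12),
$$\tfrac{15}{16}\delta\|g\|^2\le\langle g,(\mu_1-\Gamma)g\rangle\le Q|g|+8Q\|g\|\le9Q|g|. \tag{14}$$

Suppose that $\delta_0\|g\|>\eta$. Then (13) gives $|g|\le5\|g\|$ and $Q\le9\delta_0\|g\|$. By (14), $\frac{15}{16}\delta\le405\delta_0=0.81\delta$, a contradiction. Therefore
$$\|\tilde f-f\|\le2\|g\|/\|v^*\|\le1000\,\eta/\delta.$$
Finally, $(\mu/n)^2\le\mu sV/n\le\delta^2\Psi_M$. The theorem now follows from (10) and (11). ∎

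Exact optimization is not needed. Additive errors of $c\delta$ and $\mu/n$ in the two objectives change only the constants.

### 7.4 Proof of Theorem 4

**Parts (a) and (b).** We may assume $\mu sA/\delta^2\le1$, which implies $\ell_s\le n$. We have $\beta^2\le CLp^{-2\alpha}$. In case (b), choose $c_1$ so that $\beta\sqrt D\le\delta/(24\sqrt\mu)$. In both cases,
$$a_k\le C(\mu+k\gamma),\qquad b_k\le CkV\ell_k\qquad(k\le4D).$$

Fix $0\le t\le n$. Apply Lemma 3 at $k=2^js$ with deviation parameter $t+j$, for $1\le j\le\lceil\log_2(2D/s)\rceil$. For these values, $k\le 4D$, $j\le2\ell_s\le2n$ and $\mu j\le kV$. So the quantity $z$ of Lemma 3 is at most $Cz_k$, where $z_k=x_k+\mu t/n$. Since $k\gamma\le z_k$, a union bound shows that, with probability at least $1-4e^{-t}$,
$$\|W\|_{[k]}\le C(\sqrt{\mu z_k}+z_k)\quad\text{for all these }k.$$

Write $v=\check f_\gamma$, with its sign chosen so that $\langle v,f\rangle=\cos\theta\ge0$. Put $\hat k=\|v\|_0$ and $\bar z=x_{\hat k}+x_s+\mu t/n$. One of the values of $k$ above lies in $[\hat k+s,2(\hat k+s)]$, and for that value $z_k\le2\bar z$. By (9) and $\delta\le\mu$,
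$$|\langle v,Wv\rangle-\langle f,Wf\rangle|\le C(\sqrt{\mu\bar z}+\bar z)\sin\theta\le\frac\delta4\sin^2\theta+\frac{C\mu\bar z}\delta.$$

In case (a), $\beta^2\le C\gamma$, so Lemma 2(i) gives the same bound with $\Xi$ in place of $W$.

In case (b), Lemma 2 gives $\|\Xi\|_{\rm op}=\|\Xi\|_{[D]}\le\delta/8$ and $\|\Xi f\|\le3\beta\sqrt{\mu s}$. Since $\|v-f\|^2\le2\sin^2\theta$,
$$|\langle v,\Xi v\rangle-\langle f,\Xi f\rangle|\le2\|\Xi f\|\,\|v-f\|+\frac\delta8\|v-f\|^2\le\frac\delta2\sin^2\theta+\frac{C\mu s\beta^2}\delta.$$

In both cases, comparing the penalized objective at $v$ and at $f$ and using (9) gives
$$\frac\delta4\sin^2\theta\le\frac{C'\mu}\delta(\bar z+s\beta^2)+\frac{C_1\mu}\delta(x_s-x_{\hat k}).$$
The constant $C'$ does not depend on $C_1$. Taking $C_1=C'$ cancels $x_{\hat k}$ and leaves
$$\sin^2\theta\le\frac{C\mu}{\delta^2}\Big(sA+\frac{\mu t}n\Big).$$
For $t>n$ this inequality holds trivially. Integrating over $t$ and using $\mu/n\le sA$ proves (a) and (b).

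**Part (c).** Take disjoint sets $S,T$ with $|S|=s$ and $|T|=s'$. With $\chi,\xi_1,\xi_2$ as in Section 7.1.2, define
$$Z=\sqrt{\mu-\delta}\,\xi_1u_S+\sqrt\mu\,\xi_2\Big(1-\frac{4\delta}\mu\chi\Big)u_T,\qquad Z'=\sqrt{\mu-\delta}\,\xi_1u_S+\sqrt\mu\,\xi_2u_T.$$
Since $0\le1-4\delta\chi/\mu\le1$, all channel variances are at most $\mu/s\le V$.

The process $Z'$ is constant in time, with nonzero eigenvalues $\mu$ and $\mu-\delta$ and leading eigenfunction $u_T$. Its law belongs to $\mathcal P(s',\alpha',L')$ for all $\alpha',L'$.

For $Z$, the eigenvalue carried by $T$ is
$$\mu\int\Big(1-\frac{4\delta}\mu\chi\Big)^2\le\mu\int\Big(1-\frac{4\delta}\mu\chi\Big)=\mu-2\delta.$$
So its leading eigenfunction is $u_S$, with gap at least $\delta$. By (4), (H1) holds when $C\delta^2p^{2\alpha}/(\mu s')\le L$, which is ensured by $s'\ge C_2D_*$. Thus the law of $Z$ belongs to $\mathcal P(s,\alpha,L)$.

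The two processes agree on the grid, while $\operatorname{dist}(u_S,u_T)=\sqrt2$. Every estimator therefore has risk at least $1/2$ under one of the two laws. ∎

### 7.5 Deterministic bounds: proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Points in distinct cells of the same parity are at least $1/(2rM)$ apart. The Lagrange basis polynomials are therefore bounded by $(2r)^{r-1}$ on their bin. So on each bin,
$$R_jy(t)=\sum_h\pi_h(t)y_h,\qquad|\pi_h(t)|\le C/q,$$
where the sum runs over $rq$ grid points of that bin.

By Cauchy–Schwarz, $|R_jy(t)|^2$ is at most $C/q$ times the sum of $y_h^2$ over the bin. Integrating and using $Mq\ge p/(8r)$ gives the first claim. The second follows from $\sum_h|\pi_h(t)|\le C$ and Minkowski's inequality.

Taylor's formula in mean square and (H1) give
$$\mathbb E\Big(Z_d(u)-\sum_{i=0}^m\frac{Z_d^{(i)}(t)}{i!}(u-t)^i\Big)^2\le L|u-t|^{2\alpha}.$$
The map $R_j$ reproduces polynomials of degree $m<r$, and $|t_h-t|\le1/M$ within a bin. Minkowski's inequality gives $\mathbb E(R_jZ_d(t)-Z_d(t))^2\le CLM^{-2\alpha}$. Integration over $t$ completes the proof. ∎

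**Proof of Lemma 2.** Put $U_j=R_jZ-Z$. The variables $R_1\varepsilon$, $R_2\varepsilon$ and $Z$ are independent and centered, so the noise does not contribute to $\mathbb E\hat\Gamma$.

(i) We have
$$\operatorname{tr}(\Xi X)=\mathbb E\langle U_1,XZ\rangle+\mathbb E\langle Z,XU_2\rangle+\mathbb E\langle U_1,XU_2\rangle.$$
Now $\mathbb E\langle Z,XZ\rangle=\operatorname{tr}(\Gamma X)\le\mu$, and by Lemma 1,
$$\mathbb E\langle U_j,XU_j\rangle\le\sum_{d,d'}\|X_{dd'}\|_{\rm op}\,\mathbb E\big[\|U_{j,d}\|\,\|U_{j,d'}\|\big]\le k\beta^2.$$
Since $X\succeq0$, the Cauchy–Schwarz inequality applies to the form $(U,U')\mapsto\mathbb E\langle U,XU'\rangle$. Applying it to the three terms proves (i).

(ii) Let $\|v\|=1$. Then $\langle v,\Xi f\rangle$ is the average, over $(j,j')=(1,2)$ and $(2,1)$, of
$$\mathbb E\big[\langle Z+U_j,v\rangle\langle U_{j'},f\rangle\big]+\mathbb E\big[\langle U_j,v\rangle\langle Z,f\rangle\big].$$
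The first term is at most $(\sqrt\mu+\beta\sqrt D)\beta\sqrt s$ in absolute value.

For the second, let $S$ be the set of nonzero channels of $f$. If $d\notin S$, the eigenvalue equation gives $\mathbb E[Z_d(t)\langle Z,f\rangle]=0$ for almost every $t$. By mean-square continuity this holds for every $t$, including the grid points. Hence $\mathbb E[U_{j,d}\langle Z,f\rangle]=0$. Only $v_S$ therefore contributes to the second term, which is at most $\beta\sqrt s\sqrt\mu$ in absolute value. ∎

### 7.6 Random bounds: proof of Lemma 3

We use the following result.

**Matrix deviation inequality** (Liaw, Mehrabian, Plan and Vershynin, 2016). Let $\xi_1,\dots,\xi_n$ be i.i.d. isotropic vectors in a Euclidean space, with $\|\langle\xi_1,x\rangle\|_{\psi_2}\le K\|x\|$ for all $x$. Let $T$ be a bounded set and $g$ a standard Gaussian vector. For $t\ge0$, with probability at least $1-2e^{-t}$,
$$\sup_{x\in T}\Big|\Big(\sum_i\langle\xi_i,x\rangle^2\Big)^{1/2}-\sqrt n\,\|x\|\Big|\le CK^2\Big(\mathbb E\sup_{x\in T}\langle g,x\rangle+\sqrt t\,\sup_{x\in T}\|x\|\Big),$$
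where $C$ is an absolute constant.

Since $a_k$ and $b_k$ are nondecreasing, we may assume $k\le D$. With $R_\pm=(R_1\pm R_2)/2$,
$$\langle v,\hat\Gamma v\rangle=\frac1n\sum_i\langle R_+Y_i,v\rangle^2-\frac1n\sum_i\langle R_-Y_i,v\rangle^2.$$
It suffices to bound the deviation of each average. Fix $R\in\{R_+,R_-\}$.

Let $\Sigma$ be the covariance matrix of $Y_i\in\mathbb R^{pD}$. Write $Y_i=\Sigma^{1/2}\xi_i$, with $\xi_i$ isotropic on the range of $\Sigma$. By (H2), we may take $K=\sqrt2\kappa$. Let
$$T=\{\Sigma^{1/2}R^*v:\|v\|\le1,\ \|v\|_0\le k\}.$$

*Radius.* For such $v$, Lemma 1 gives
$$\mathbb E\langle R_jZ,v\rangle^2\le\min\{2\mu+2k\beta^2,\ CkV\},\qquad\mathbb E\langle R_j\varepsilon,v\rangle^2\le C\nu.$$
Hence $\sup_{x\in T}\|x\|^2\le Ca_k$.

*Width.* Put $G=R\Sigma^{1/2}g$, so that $\sup_{x\in T}\langle g,x\rangle=\max_{|S|=k}\|G_S\|$. Each $G_d$ is Gaussian, has the covariance of $RY_{1,d}$, and lies in a space of dimension $rM$. By Lemma 1, this covariance has trace at most $C(V+\nu M)$ and operator norm at most $C(V+\nu)$. Gaussian concentration gives
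$$\|G_d\|\le C\sqrt{V+\nu M}+C\sqrt{V+\nu}\,\zeta_d,$$
where $\zeta_d\ge0$ and $\mathbb P(\zeta_d>x)\le e^{-x^2/2}$ for $x\geq0$. Take $y=2\log(D/k)$. Whatever the dependence between channels,
$$\mathbb E\max_{|S|=k}\sum_{d\in S}\zeta_d^2\le ky+\sum_d\mathbb E(\zeta_d^2-y)_+\le ky+2De^{-y/2}=2k\ell_k.$$
Hence $\mathbb E\sup_{x\in T}\langle g,x\rangle\le C\sqrt{b_k}$.

By the matrix deviation inequality, with probability at least $1-2e^{-t}$, the empirical and population root mean squares of $\langle RY,v\rangle$ differ by at most $C\sqrt z$, uniformly in $v$. Their squares then differ by at most $C(\sqrt{a_kz}+z)$. A union bound over $R_+$ and $R_-$ completes the proof. ∎

## References

* Awasthi, P., Chen, X. and Vijayaraghavan, A. (2020). Estimating principal components under adversarial perturbations. *COLT*.
* Belhakem, R. (2022). Quasi-parametric rates for sparse multivariate functional principal components analysis. arXiv:2212.09434.
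* Belhakem, R. (2026). Pooled functional principal components under noisy and random sampling. arXiv:2612.19308.
* Belhakem, R., Picard, F., Rivoirard, V. and Roche, A. (2021). Minimax estimation of functional principal components from noisy discretized functional data. arXiv:2110.12739.
* Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *Ann. Statist.* 41.
* Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.
* Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41.
* Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.
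* Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.
* Chiou, J.-M., Chen, Y.-T. and Yang, Y.-F. (2014). Multivariate functional principal component analysis: a normalization approach. *Statist. Sinica* 24.
* d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.* 49.
* d'Orsi, T., Kothari, P. K., Novikov, G. and Steurer, D. (2020). Sparse PCA: algorithms, adversarial perturbations and certificates. arXiv:2011.06585.
* Happ, C. and Greven, S. (2018). Multivariate functional principal component analysis for data observed on different (dimensional) domains. *J. Amer. Statist. Assoc.* 113.
* Hu, X. and Yao, F. (2020). Sparse functional principal component analysis in high dimensions. arXiv:2011.00959.
* Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2016). A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897.
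* Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
* Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. arXiv:1202.0786.
* Wang, T., Berthet, Q. and Samworth, R. J. (2016). Statistical and computational trade-offs in estimation of sparse principal components. *Ann. Statist.* 44.
* Wang, Z., Lu, H. and Liu, H. (2014). Nonconvex statistical optimization: minimax-optimal sparse PCA in polynomial time. arXiv:1408.5352.
* Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100.
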